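# Formal Synthesis for Arbitrary Linear Systems against ω-Regular Properties on Bounded Domains: A Truncated Set-based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controller synthesis for discrete-time linear systems with polytopic input and disturbance sets. The specification is any ω-regular property that has semilinear labels and confines the state to a bounded set. Neither controllability nor stabilizability is assumed, and the acceptance condition is kept in full. We first show that the nested fixed-point iteration for the winning set, restricted to a suitable affine subspace and cut off after $K$ passes of each loop, is correct up to any prescribed margin on labels and inputs. We then construct a hybrid controlled invariant (HCI) set and a finite-state controller with the same accuracy. For algebraic data, $K$ is computable. For a fixed system and property with such data, $K$ and the time needed to compute the controller are polynomial in the inverse accuracy. Finally, an example shows that polynomial growth of $K$ and non-polyhedral invariant sets cannot be avoided in general.

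## 1. Introduction

Set-based synthesis computes controllers by iterating a predecessor operator on subsets of the state space. These iterations rarely terminate, so one asks whether finitely many steps recover every state from which the specification can be met with a small margin. The question is delicate when the specification contains liveness requirements and the system contains undamped modes that the input cannot influence, such as a measured sinusoidal load. Approximation errors in these modes neither decay nor can be corrected. This paper answers the question for all linear systems and all ω-regular properties with semilinear labels on bounded domains.

### 1.1. Related Works

The set iteration for invariance goes back to Bertsekas [2]. Rungger and Tabuada [3] obtained finitely terminating approximations of arbitrary precision for controllable systems. Zhong, Zamani, and Caccamo [1] extended this approach to products with Streett automata. Their main results [1, Theorems 4.6, 4.7, 4.9, 4.10] give, for controllable systems, an HCI set containing the maximal HCI set of a $\rho$-contracted product. They first replace the acceptance condition by a sufficient invariance condition, and leave recurrence requirements to future work [1, Remark 3.8].

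Abstraction-based methods handle general acceptance conditions. Stabilizability allows a system to track its abstraction [4, 5]. Liu [6] proved that abstractions of nonlinear systems are complete up to an arbitrarily small additional disturbance, and studied completeness under controllability assumptions in [7]. An interval method with the guarantee of [6] for deterministic Büchi automata appears in [8]. For a linear system that is not stabilizable, guarantees of this disturbance-based kind are vacuous on bounded domains: any additional full-dimensional disturbance empties the winning set (Lemma 3.1).

Undamped modes have been studied in logic through almost-periodic and toric words. Decidability results for such words are surveyed in [9]. Rabinovich [10] showed that synthesis with a fixed parameter word is decidable exactly when the monadic theory of that word is, and Vahanwala [11] treats model checking of noisy toric words. Closest to our truncation argument, Lehr and Bruse [12] study finite convergence of μ-calculus fixed points on an almost-periodic word. Our problem involves a continuum of orbits coupled to a controlled continuous state, and exact finite convergence fails (Section 6).

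### 1.2. Contribution

Under Assumption 2.3 (semilinear labels and a bounded domain), we strengthen the main results of [1] in three ways.

1. The approximation is measured against the true winning set of the ω-regular property.
2. The pair $(A,B)$ is arbitrary. A single truncation depth works for all initial states, and a finite-state controller suffices (Theorem 3.3).
3. For a fixed system and property with algebraic data, the depth and the synthesis time are polynomial in the inverse accuracy (Theorem 5.1). Disturbances are allowed, whereas the complexity analysis in [1] assumes $W=\{0\}$.

The main new ingredient is Theorem 4.4. In a finite parity game driven by a rotation, a small loss of margin bounds the repetitions of every odd priority, uniformly over all bounded initial phases.

Several tools are borrowed: the nested iteration [13], priority counters [14, 15], the tracking input [4, 5], and the description of orbit closures [9]. The truncated iteration itself uses no grid, but our construction of the controller does.

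### 1.3. Organization

Section 2 formulates the problem, and Section 3 states the main theorem. Section 4 develops the results behind it. Section 5 treats complexity, Section 6 analyzes an example, and Section 7 concludes. All proofs are in the appendix.

## 2. Notations and Preliminaries

### 2.1. Notations

We write $|\cdot|$ and $\|\cdot\|$ for the infinity and Euclidean norms and their induced matrix norms, and $\mathbb B$ for the closed unit ball of $|\cdot|$. Polytopes are bounded. A set is *semilinear* (*semialgebraic*) if it is a finite Boolean combination of affine (polynomial) inequalities. A subset of $Q\times\mathbb R^n$, with $Q$ finite, has such a property if each of its slices does.

### 2.2. Systems

**Definition 2.1.** A linear control system is given by
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)\in U,\quad w(t)\in W,\tag{2.1}$$
where $x(t)\in\mathbb R^n$, and $U\subset\mathbb R^m$ and $W\subset\mathbb R^n$ are nonempty polytopes.

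### 2.3. ω-Regular Properties

**Definition 2.2.** A deterministic parity automaton $\mathcal A=(Q,q_0,\Pi,\delta,\kappa)$ has finite state set $Q$, finite alphabet $\Pi$, transition map $\delta:Q\times\Pi\to Q$, and priorities $\kappa:Q\to\{0,\dots,p\}$ with $p\ge1$. The set $\mathrm{Par}\subseteq Q^\omega$ consists of the sequences in which the largest priority occurring infinitely often is even. A word is accepted if its run lies in $\mathrm{Par}$.

Every deterministic Streett automaton can be converted to this form by adding a finite appearance record to its states [16]. A labeling function $L:\mathbb R^n\to\Pi$ connects the system to the automaton.

**Assumption 2.3.** Each set $L^{-1}(\sigma)$ is semilinear. There are a polytope $D$ and an absorbing state $q_\bot$ of odd priority such that $\delta(q,L(x))=q_\bot$ for all $q\in Q$ and $x\notin D$.

The data are *algebraic* if $A$, $B$, $U$, $W$, $D$, and the label regions are specified by real algebraic numbers.

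### 2.4. Problem Formulation

**Definition 2.4** (Product with margin $\rho\ge0$). Let $U_\rho=\{u\mid u+\rho\mathbb B\subseteq U\}$. At $(q,x)$, the controller chooses $u\in U_\rho$, possibly using the whole history. The environment then chooses $\sigma\in L(x+\rho\mathbb B)$ and $w\in W$, and the next state is $(\delta(q,\sigma),Ax+Bu+w)$.

For $\Omega\subseteq Q^\omega$, let $\mathrm{Win}_\rho(\Omega)$ be the set of states from which the controller can force the run into $\Omega$. It is empty if $U_\rho$ is. The *maximal winning set* is $I^*_\rho=\mathrm{Win}_\rho(\mathrm{Par})$.

Thus the property can be enforced from $x$ exactly when $(q_0,x)\in I_0^*$. The predecessor operator of the product is
$$\mathbf P_\rho(Y)=\{(q,x)\mid \exists u\in U_\rho\ \forall\sigma\in L(x+\rho\mathbb B)\ \forall w\in W:\ (\delta(q,\sigma),Ax+Bu+w)\in Y\}.$$

**Definition 2.5.** An *HCI set for margin $\rho$* is a set $J\subseteq(Q\setminus\{q_\bot\})\times\mathbb R^n$ with $J\subseteq\mathbf P_\rho(J)$. A controller is *finite-state* if it has finite memory and observes only $q$ and the cell of $x$ in a finite semilinear partition.

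**Problem 2.6.** Given $0<\eta\le\rho\le1$, find a set between $I^*_{\rho+\eta}$ and $I^*_{\rho-\eta}$, and a controller that enforces the property from that set with margin $\rho-\eta$.

**Remark 2.7.** To recover the setting of [1], redirect to $q_\bot$ the transitions excluded there, and give all other states priority $0$. Then $I_0^*$ is the maximal HCI set of [1], written without the redundant successor state. Moreover, $I^*_\rho$ contains the maximal HCI set of the $\rho$-contracted product.

**Example** (Running example). Let $x=(y,z_1,z_2)$, $|u|\le9$, $|w|\le\frac12$, and
$$y(t+1)=y(t)+z_1(t)+u(t)+w(t),\qquad z(t+1)=\tfrac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}z(t).$$
The state must stay in $D=[-3,3]^3$ and visit $\{y>1,\ z_1>1\}$ infinitely often. Until it reads a point outside $D$, the automaton moves to $q_2$ on target points and to $q_1$ on other points. The priorities are $\kappa(q_2)=2$ and $\kappa(q_1)=\kappa(q_\bot)=1$. This system is not stabilizable.

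## 3. Controller Synthesis via Truncated Iteration

### 3.1. Removing Unbounded Modes

We first discard the states whose uncontrollable part cannot be kept bounded.

**Lemma 3.1.** There is a set $M$, depending only on $(A,B,W)$, such that $I_0^*\subseteq Q\times M$ under Assumption 2.3, and the following hold.

1. Either $M=\emptyset$, or $M$ is an affine subspace with $AM+BU+W\subseteq M$. In the latter case, it has coordinates $x=\chi(y,z)=x_*+T_1y+T_2z$, $z\in\mathbb R^d$, in which (2.1) reads
$$y^+=A_1y+A_2z+B_1u+w,\quad w\in W_1,\qquad z^+=Rz.\tag{3.1}$$
Here $W_1$ is a polytope, $(A_1,B_1)$ is stabilizable, and $R$ is orthogonal.
2. If $(A,B)$ is stabilizable, then $M=\mathbb R^n$ and $d=0$. If it is not stabilizable and $W$ has nonempty interior, then $M=\emptyset$.

For algebraic data, these objects are computable.

The proof is given in Appendix A.1.

### 3.2. Computation of Approximate Winning Sets

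**Definition 3.2** (Truncated iteration). Fix $\rho$ and an integer $K\ge1$. Let
$$\Phi_{-1}(Y_0,\dots,Y_p)=\bigcup_{i=0}^p\{(q,x)\in\mathbf P_\rho(Y_i)\mid\kappa(q)=i,\ x\in M\}.$$
For $i=0,\dots,p$, obtain $\Phi_i(Y_{i+1},\dots,Y_p)$ by applying
$$Y\mapsto\Phi_{i-1}(Y,Y_{i+1},\dots,Y_p)$$
exactly $K$ times, starting from $Q\times M$ if $i$ is even and from $\emptyset$ if $i$ is odd. Set $I_K(\rho)=\Phi_p$.

This takes $K^{p+1}$ evaluations of $\Phi_{-1}$. All iterates are semilinear, by Fourier–Motzkin elimination. We can now state the main result.

**Theorem 3.3.** Consider any system (2.1) and any property satisfying Assumption 2.3. For each $\eta\in(0,1]$, there is an integer $K_0$ such that the following hold for all $\rho\in[\eta,1]$ and $K\ge K_0$.

1. The truncated iteration satisfies
$$I^*_{\rho+\eta}\subseteq I_K(\rho)\subseteq I^*_{\rho-\eta}.\tag{3.2}$$
2. There are a semilinear set $J_0$ and a semialgebraic HCI set $J$ for margin $\rho-\eta$ with
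$$I_K(\rho)\subseteq J_0\subseteq J\subseteq I^*_{\rho-\eta}.$$
If $(A,B)$ is stabilizable, then $J$ is semilinear.
3. One finite-state controller enforces the property with margin $\rho-\eta$ from all of $J_0$, and keeps the product state in $J$.

The proof is in Appendix A.5. Taking $\eta=\rho$ gives an HCI set and a controller for the original system that cover $I^*_{2\rho}$. By Remark 2.7, this includes the approximation guarantee of [1].

### 3.3. Finite-Horizon Interpretation

For a finite or infinite sequence $\pi$ of states, consider its finite blocks of consecutive entries whose largest priority is odd. Let $\mathrm{odd}(\pi)$ be the supremum, over these blocks, of the number of occurrences of that largest priority, or $0$ if there is no such block. Define $\mathrm{even}(\pi)$ analogously, and put
$$\mathrm{Bd}_K=\{\pi\in Q^\omega\mid\mathrm{odd}(\pi)<K\},\qquad\mathrm{Co}_K=\{\pi\in Q^\omega\mid\mathrm{even}(\pi)\ge K\}.$$
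Then $\mathrm{Bd}_K\subseteq\mathrm{Par}\subseteq\mathrm{Co}_K$. Also, $\mathrm{odd}(\pi)$ is at most the length of $\pi$ and is subadditive under concatenation.

**Lemma 3.4.** A state of $Q\times M$ lies in $I_K(\rho)$ exactly when the controller can force the following with margin $\rho$: the first priority to occur $K$ times, with no larger priority in between, is even. In particular,
$$\mathrm{Win}_\rho(\mathrm{Bd}_K)\subseteq I_K(\rho)\subseteq\mathrm{Win}_\rho(\mathrm{Co}_K).$$

The proof is in Appendix A.1. It remains to show that, for large $K$, a small change of margin closes the gap between $\mathrm{Bd}_K$ and $\mathrm{Co}_K$.

## 4. Approximation by Games Driven by a Rotation

In this section, $M\neq\emptyset$, $\eta\in(0,1]$, and $\rho\in[0,1]$ satisfies $U_\rho\ne\emptyset$.

### 4.1. Return Times

Let $G$ be the closure of $\{R^t\mid t\ge0\}$. It is a compact group. By Kronecker's theorem it is semialgebraic, and it is computable when $R$ is algebraic [9, Lemma 5.2].

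**Lemma 4.1.** For each $\varepsilon\in(0,1]$, there is an integer $\tau(\varepsilon)$ such that every $g\in G$ admits $t\in\{1,\dots,\tau(\varepsilon)\}$ with $\|R^tg-\mathbf I\|\le\varepsilon$. For algebraic $R$, one can compute $\tau(\varepsilon)\le(2/\varepsilon)^c$, with $c$ depending only on $R$. For $d=0$, one can take $\tau=1$.

The proof is in Appendix A.2.

### 4.2. Finite Games

We discretize only $y$. Choose $F$ such that $A_1+B_1F$ is Schur stable, and set
$$c_1=(|A_1|+|A_2|)\sum_{j\ge0}|(A_1+B_1F)^j|.$$
Fix $c_0\ge\max\{1,\ |F|c_1,\ |T_1|(1+c_1)+|T_2|\}$, and let $\gamma=\eta/c_0$ and $\theta=\gamma/3$.

Take a box containing the $y$-coordinates of $M\cap(D+\mathbb B)$. Partition it into $O(\gamma^{-n})$ boxes of side at most $\gamma$, and call its complement $C_\infty$. These sets are the *cells*, and $[y]$ is the cell containing $y$. Let $V$ be the set of pairs $(q,C)$, with priority $\kappa(q)$, and let $N=|V|\ge2$. Finally, let $Z=\{\|z\|\le\zeta\}$, $\zeta\ge1$, contain all points within distance $1$ of the $z$-coordinates of $M\cap D$.

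**Definition 4.2.** For $u\in U_\rho$, $z\in\mathbb R^d$, $r\in[0,\gamma]$, and $C\ne C_\infty$, let $\mathrm{Post}((q,C),u,z,r)$ consist of all pairs
$$\big(\delta(q,\sigma),\,[A_1y'+A_2z'+B_1u+w]\big)$$
with $y'\in C$, $\|z'-z\|\le r$, $\sigma\in L(\chi(y',z')+\rho\mathbb B)$, and $w\in W_1$. The only successor of $(q,C_\infty)$ is $(q_\bot,C_\infty)$.

In the game $\mathcal G_\rho(z,r)$, at time $t$ the controller chooses $u_t\in U_\rho$, and the environment chooses $v_{t+1}\in\mathrm{Post}(v_t,u_t,R^tz,r)$. Objectives refer to the $Q$-components.

The uncertainty $r$ does not accumulate over time. Directly from the definition,
$$r'+\|z-z'\|\le r\quad\Longrightarrow\quad\mathrm{Post}(v,u,z',r')\subseteq\mathrm{Post}(v,u,z,r).\tag{4.1}$$

**Lemma 4.3.** Let $\Omega\subseteq Q^\omega$, $x=\chi(y,z)$, and $v=(q,[y])$.

1. If $(q,x)\in\mathrm{Win}_{\rho+\eta}(\Omega)$, then the controller wins $\Omega$ from $v$ in $\mathcal G_\rho(z,\gamma)$.
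2. If the controller wins $\Omega$ from $v$ in some $\mathcal G_\rho(z,r)$, then $(q,x)\in\mathrm{Win}_\rho(\Omega)$.

The proof is in Appendix A.2.

### 4.3. Bounding the Priorities

**Theorem 4.4.** Let
$$K_0=(N+p+2)\,\tau\!\left(\frac{\theta}{4\zeta N^{p+2}}\right)+1.\tag{4.2}$$
For all $v\in V$, $z\in Z$, and $r\in[\theta,\gamma]$, the following hold for plays starting at $v$.

1. If the controller wins $\mathrm{Par}$ in $\mathcal G_\rho(z,r)$, it wins $\mathrm{Bd}_{K_0}$ in $\mathcal G_\rho(z,r-\theta)$.
2. If the controller wins $\mathrm{Co}_{K_0}$ in $\mathcal G_\rho(z,r)$, it wins $\mathrm{Par}$ in $\mathcal G_\rho(z,r-\theta)$.

The proof is in Appendix A.3. Its idea is that restarting a strategy when the rotation nearly returns costs a little margin, and these costs could add up forever. At a fixed phase, however, the winning sets for different margins form a chain in the finite set $V$. Two consecutive members coincide, and between those two margins a restart is free.

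The same idea yields the controller.

**Proposition 4.5.** There are a semialgebraic HCI set $J\subseteq I^*_\rho$ for margin $\rho$, a semilinear set $J_0\subseteq J$, and a finite-state controller with the following properties.

1. From $J_0$, the controller enforces $\mathrm{Par}$ with margin $\rho$ and keeps the state in $J$.
2. The set $J_0$ contains every $(q,\chi(y,z))\in Q\times D$ such that $\mathrm{Bd}_{K_0}$ can be won from $(q,[y])$ in $\mathcal G_\rho(z,\theta)$.
3. If $d=0$, then $J$ is semilinear.

The proof is in Appendix A.4.

## 5. Complexity

**Theorem 5.1.** In Theorem 3.3, suppose that the data are algebraic and $\rho,\eta$ are rational. Then $K_0$, $J_0$, $J$, and the controller are computable. Moreover:

1. There is a constant $c$, depending only on the system and $D$, such that $K_0\le(2|Q|/\eta)^{cp}$ and the controller has at most $(2|Q|/\eta)^{cp^2}$ memory states.
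2. For a fixed system, labeling, and automaton, $J_0$ and the controller can be computed in time polynomial in $1/\eta$ and the bit lengths of $\rho$ and $\eta$.

If $(A,B)$ is stabilizable, then $K_0=O(|Q|\eta^{-n}+p)$ for arbitrary real data.

The proof is in Appendix A.5.

**Remark 5.2.** The time bound concerns the construction in Proposition 4.5. We do not claim a polynomial bound on the number of hyperplanes produced by Definition 3.2, or on the dependence on $n$.

## 6. Case Study

The running example can be solved exactly. It shows that several features of Theorem 3.3 are necessary.

**Proposition 6.1.** In the running example, for $0\le\rho<\frac12$,
$$I^*_\rho=\{q_1,q_2\}\times\{(y,z)\mid|y|\le3-\rho,\ 1+\rho<\|z\|\le3-\rho\}.\tag{6.1}$$
Moreover:

1. Adding $\varepsilon\mathbb B$ to the disturbance set makes $I_0^*$ empty for every $\varepsilon>0$.
2. No nonempty HCI set contained in $I_0^*$ is semilinear.
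3. If $0<\eta\le\rho\le\frac15$ and (3.2) holds, then $K\ge\eta^{-1/2}$.

The proof is in Appendix A.6. By item 1, methods that enlarge the disturbance set return nothing here, although the property is enforceable with a substantial margin. Since (6.1) is not semilinear, no $I_K(\rho)$ equals it, so the gap $\eta$ is needed. Item 2 explains why $J$ is only semialgebraic in general, and item 3 rules out a depth polylogarithmic in $1/\eta$.

Boundedness is needed as well. For $x^+=x-1$ and the property "eventually $x<0$", every state is winning with every margin, but no finite horizon covers all states.

## 7. Conclusion

For linear systems with polytopic inputs and disturbances, every ω-regular synthesis problem with semilinear labels on a bounded domain reduces to a finite set iteration, up to an arbitrarily small margin. Finite-state controllers attain the same accuracy without any assumption on $(A,B)$. For fixed algebraic data, the cost is polynomial in the inverse accuracy. The optimal exponent remains to be determined.

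## Appendix A. Proof of Statements

### A.1. Proof of Lemmas 3.1 and 3.4

**Proof of Lemma 3.1.** Let $\mathcal Y$ be the sum of the controllable subspace and the stable subspace of $A$. It is $A$-invariant, contains the range of $B$, and equals $\mathbb R^n$ exactly when $(A,B)$ is stabilizable. On $\mathbb R^n/\mathcal Y$, the dynamics are $\bar x^+=\bar A\bar x+\bar w$, and all eigenvalues of $\bar A$ have modulus at least one. Along a winning play, $\bar x$ stays in the bounded image of $D$.

Suppose that the image of $W$ contains two points $\bar w\pm e$ with $e\ne0$. The sequence $\bar A^se$ does not tend to zero, so $\sum_s\|\bar A^se\|^2=\infty$. For any vector $b$, the average of $\|b+\sum_{s<t}\pm\bar A^se\|^2$ over all signs is $\|b\|^2+\sum_{s<t}\|\bar A^se\|^2$. Hence, from every initial state, some disturbance sequence drives $\bar x$ out of the image of $D$, whatever the inputs. Set $M=\emptyset$. This case includes non-stabilizable systems for which $W$ has nonempty interior.

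Otherwise, the image of $W$ is a point $\bar w$. If $\bar x\mapsto\bar A\bar x+\bar w$ has a bounded orbit, any limit point of its Cesàro means is a fixed point. So we set $M=\emptyset$ if there is no fixed point, and otherwise choose $x_*$ projecting to one.

By the Jordan form, $\bar A^te$ is bounded exactly when $e$ lies in the real subspace $\mathcal Z$ spanned by the real and imaginary parts of eigenvectors with eigenvalues of modulus one. In a suitable basis of $\mathcal Z$, the map $\bar A$ is an orthogonal matrix $R$. Let the columns of $T_2$ lift this basis, let those of $T_1$ form a basis of $\mathcal Y$, and let $M$ be the range of $\chi$. Then $I_0^*\subseteq Q\times M$, and
$$AT_1=T_1A_1,\quad AT_2=T_1A_2+T_2R,\quad B=T_1B_1,\quad Ax_*+W-x_*=T_1W_1$$
define (3.1). The uncontrollable part of $(A_1,B_1)$ is a quotient of the stable subspace, so this pair is stabilizable. All steps are effective over the algebraic numbers. ∎

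**Proof of Lemma 3.4.** We may assume that $M$ and $U_\rho$ are nonempty. Index the evaluations of $\Phi_{-1}$ by $c\in\{1,\dots,K\}^{p+1}$, where $c_i$ numbers the current pass of loop $i$. Call the result $\Psi(c)$. Obtain $c^{(i)}$ from $c$ by decreasing $c_i$ by one and setting $c_j=K$ for $j<i$. When $c_i=1$, let $\Psi(c^{(i)})$ denote the initial value of loop $i$.

In evaluation $c$, the argument $Y_i$ equals $\Psi(c^{(i)})$. Thus a state of $Q\times M$ with priority $i$ lies in $\Psi(c)$ exactly when it lies in $\mathbf P_\rho(\Psi(c^{(i)}))$.

Equip the product game with counters that change from $c$ to $c^{(i)}$ at priority $i$. Stop when a counter reaches zero, and let the controller win if its index is even. The vector $(c_p,\dots,c_0)$ decreases lexicographically, so every play stops. By induction along this order, $\Psi(c)$ is the winning set in $Q\times M$ for initial counters $c$. Since $I_K(\rho)=\Psi(K,\dots,K)$, the characterization follows.

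A run in $\mathrm{Bd}_K$ is won in this game, and a won run lies in $\mathrm{Co}_K$. Together with $\mathrm{Win}_\rho(\mathrm{Bd}_K)\subseteq I^*_0\subseteq Q\times M$, this gives the inclusions. ∎

### A.2. Proof of Lemmas 4.1 and 4.3

**Proof of Lemma 4.1.** Let $d\ge1$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $R$, and write $\lambda^h=\prod_j\lambda_j^{h_j}$. Choose an integer $H=O(\varepsilon^{-3})$ such that $\alpha=(2H+1)^{-d}$ satisfies $e^{-H\varepsilon^2/4}<\alpha/2$. The binomial theorem gives
$$\varphi(t):=\prod_{j=1}^d\left|\frac{1+\lambda_j^t}{2}\right|^{2H}=\sum_{h\in\mathbb Z^d,\ |h|\le H}a_h(\lambda^h)^t,$$
where $a_h\ge0$, $\sum_ha_h=1$, and $a_0\ge\alpha$. If $\|R^t-\mathbf I\|=\max_j|\lambda_j^t-1|>\varepsilon$, then $\varphi(t)\le(1-\varepsilon^2/4)^H<\alpha/2$.

Let $\beta$ be the minimum of $1$ and the nonzero numbers $|\lambda^h-1|$ with $|h|\le H$. Put $\tau=\lceil4/(\alpha\beta)\rceil$. Summing geometric series shows that the average of $\varphi$ over any $\tau$ consecutive integers is at least $\alpha-2/(\tau\beta)\ge\alpha/2$. One of these integers therefore satisfies $\|R^t-\mathbf I\|\le\varepsilon$. This proves the claim for $g=R^s$, and the set of $g$ satisfying the claim is closed.

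For algebraic $\lambda_j$, the number $\beta$ is computable. Baker's theorem [18] gives a constant $b$, depending only on the $\lambda_j$, such that $|\lambda^h-1|\ge(2+|h|)^{-b}$ whenever $\lambda^h\ne1$. Hence $\tau$ is polynomially bounded in $1/\varepsilon$. ∎

**Proof of Lemma 4.3.** (1) Put $z_t=R^tz$. The controller maintains a virtual play $(q_t,\chi(\tilde y_t,z_t))$ of its winning strategy for margin $\rho+\eta$, and a point $y_t$ in the current cell. Initially $y_0=\tilde y_0=y$.

If the virtual strategy prescribes $\tilde u_t$, the controller plays $u_t=\tilde u_t+Fe_t$, where $e_t=y_t-\tilde y_t$. It then selects witnesses $y_t',z_t',\sigma_t,w_t$ for the environment's move in Definition 4.2. It sets $y_{t+1}=A_1y'_t+A_2z'_t+B_1u_t+w_t$, and continues the virtual play with $\sigma_t$ and $w_t$. While the cell is not $C_\infty$,
$$e_{t+1}=(A_1+B_1F)e_t+A_1(y'_t-y_t)+A_2(z'_t-z_t),$$
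so $|e_t|\le c_1\gamma$. By the choice of $c_0$,
$$|Fe_t|\le\eta,\qquad|\chi(y'_t,z'_t)-\chi(\tilde y_t,z_t)|\le\eta.$$
Thus $u_t\in U_\rho$, and $\sigma_t$ is legal in the virtual play. The two plays have the same run.

If the cell becomes $C_\infty$, then $\chi(y_t,z_t)$ lies outside $D$ and within $\eta$ of the virtual state. Using its label in the virtual play makes both runs continue in $q_\bot$ forever. In either case, the run belongs to $\Omega$.

(2) Apply the winning strategy to $(q_t,[y_t])$. This is a legal play of $\mathcal G_\rho(z,r)$ until the cell is $C_\infty$. At that moment, $x_t+\rho\mathbb B$ misses $D$, so both runs continue in $q_\bot$ forever. ∎

### A.3. Proof of Theorem 4.4

Put $\varepsilon=\theta/(4N^{p+2})$ and $\tau=\tau(\varepsilon/\zeta)$. A *position* is a pair $(v,z)\in V\times Z$, whose second component moves to $Rz$ at each step. For a play starting at $(v_0,z_0)$, call $t$ a *return time* if $\|R^tz_0-z_0\|\le\varepsilon$. Time $0$ is a return time, and every time is followed by one within $1$ to $\tau$ steps.

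We treat both statements together by naming the players Even and Odd.

- For statement 1, Even is the controller, the priorities are $\kappa$, and *level* $r$ means the game $\mathcal G_\rho(\cdot,r)$.
- For statement 2, Even is the environment, the priorities are $\kappa+1$, and level $r$ means $\mathcal G_\rho(\cdot,\gamma-r)$.

In both cases, the priorities lie in $\{0,\dots,p+1\}$. Since $R$ is an isometry, (4.1) gives:

**(T)** If $0\le r'\le r-\|z-z'\|$, a strategy of Even at level $r$ from $(v,z)$ can be used at level $r'$ from $(v,z')$, and it produces no new sequences of vertices.

A family $Y=(Y_r)_{r\in[0,\gamma]}$ of sets of positions is *graded* if $(v,z)\in Y_r$ and $0\le r'\le r-\|z-z'\|$ imply $(v,z')\in Y_{r'}$.

The *$(i,Y)$-game* at level $r$ stops at the first position of priority greater than $i$, which may be the initial one. Even wins a stopped play if that position is in $Y_r$, and an infinite play if it satisfies the parity condition. Denote her winning set by $\mathcal W_i(Y)_r$. If $Y$ is graded, so is $\mathcal W_i(Y)$, by (T). These games are determined, because parity games with finitely many priorities on arbitrary graphs are determined [17].

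Define $e_{-1}=0$, $e_i=N(e_{i-1}+2\varepsilon)$, and $h_i=(N+i+1)\tau$.

**Claim.** Let $-1\le i\le p+1$, let $Y$ be graded, and let $r\in[e_i,\gamma]$. From each position of $\mathcal W_i(Y)_r$, Even has a strategy at level $r-e_i$ such that every play of the $(i,Y)$-game

- stops, if at all, in $Y_{r-e_i}$; and
- satisfies $\mathrm{odd}(\pi)\le h_i$, where $\pi$ omits the stopping position.

We use induction on $i$. For $i=-1$, the game stops immediately and the claim holds.

For $i\ge0$, the strategies below alternate between two kinds of phases. An *inner phase* has only priorities below $i$ and satisfies $\mathrm{odd}\le h_{i-1}$. A *waiting phase* starts with priority $i$ and has at most $\tau$ entries. A block without priority $i$ lies within one waiting phase and the following inner phase, or within the first inner phase. Such blocks therefore contribute at most $\tau+h_{i-1}=h_i$. Only blocks containing priority $i$ need further attention.

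*Case 1: $i$ is even.* Blocks containing $i$ do not contribute to $\mathrm{odd}(\pi)$. Write $\mathcal W=\mathcal W_i(Y)$. On priorities above $i$, the families $\mathcal W$ and $Y$ agree. At every level $s$, a winning strategy keeps the play in $\mathcal W_s$ until it stops. In particular,
$$\mathcal W_s\subseteq\mathcal W_{i-1}(\mathcal W)_s.\tag{A.1}$$
Given $(v_0,z_0)\in\mathcal W_r$, define, for $0\le j\le N$,
$$r_j=r-j(e_{i-1}+2\varepsilon),\qquad S_j=\{v\mid(v,z_0)\in\mathcal W_{r_j}\}.$$
These $N+1$ subsets of $V$ increase and contain $v_0$. Hence $S_j=S_{j+1}$ for some $j<N$. Put $r'=r_{j+1}+\varepsilon$.

Suppose that the vertex at a return time lies in $S_j$, as it does at time $0$. The position then lies in $\mathcal W_{r_j-\varepsilon}$. By (A.1) and the induction hypothesis, Even can play an inner phase at level $r_j-\varepsilon-e_{i-1}=r'$. If it ends, it does so at a position of $\mathcal W_{r'}$ with priority at least $i$.

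If this priority is $i$, she keeps the play in $\mathcal W_{r'}$ until the next return time or until the game stops. This is a waiting phase. At that return time, gradedness puts the vertex in $S_{j+1}=S_j$, so she can repeat the procedure with the same $j$. Every stopping position lies in $Y_{r'}$. Since $r'\ge r-e_i$, the claim follows from (T).

*Case 2: $i$ is odd.* For graded $E$ and $1\le s\le\tau$, let $\mathrm{Pre}^s(E)_r$ consist of the positions from which Even can force, at level $r$, that the $(i,Y)$-game either stops in $Y_r$ by time $s$, or has not stopped and is in $E_r$ at time $s$. Put
$$\mathcal H(E)=\bigcup_{s=1}^\tau\mathrm{Pre}^s(E),\qquad E^0=\emptyset,\qquad E^{j+1}=\mathcal W_{i-1}(\mathcal H(E^j)).$$
All these families are graded, $E^j$ increases with $j$, and $\mathcal H(E)$ agrees with $Y$ on priorities above $i$. We first show
$$\mathcal W_i(Y)_r\subseteq E^N_{r-2N\varepsilon}.\tag{A.2}$$
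Suppose that $(v_0,z_0)\notin E^N_{r-2N\varepsilon}$. For $0\le j\le N$, define
$$r_j=r-2j\varepsilon,\qquad S_j=\{v\mid(v,z_0)\notin E^j_{r_j}\}.$$
These sets decrease and contain $v_0$, so $S_j=S_{j+1}$ for some $j<N$. Put $r'=r_j-\varepsilon$.

At a return time with vertex in $S_{j+1}$, gradedness shows that the position is outside $E^{j+1}_{r'}$. Odd plays a winning strategy of the $(i-1,\mathcal H(E^j))$-game at level $r'$. If this play is infinite, or ends at a priority above $i$, he wins the $(i,Y)$-game.

Otherwise, it ends at priority $i$ outside $\mathcal H(E^j)_{r'}$. Let $s\le\tau$ be the number of steps to the next return time. This number does not depend on the players' choices. The position is outside $\mathrm{Pre}^s(E^j)_{r'}$, so Odd can force either a stop outside $Y_{r'}$ or a position outside $E^j_{r'}$ at that return time. In the latter case, gradedness puts the vertex in $S_j=S_{j+1}$, and he repeats the procedure.

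Infinitely many repetitions make the odd priority $i$ the largest one seen infinitely often. Thus $(v_0,z_0)\notin\mathcal W_i(Y)_{r'}\supseteq\mathcal W_i(Y)_r$, which proves (A.2).

Now consider a position in $E^{j+1}_\ell$ with $\ell\ge e_{i-1}$. By the induction hypothesis, Even can play an inner phase at level $\ell'=\ell-e_{i-1}$ that ends, if at all, in $\mathcal H(E^j)_{\ell'}$. There the game either stops in $Y_{\ell'}$, or she plays a waiting phase leading to such a stop or to $E^j_{\ell'}$.

By (A.2), she can start this procedure in $E^N_{r-2N\varepsilon}$. Since $E^0=\emptyset$, it has at most $N$ waiting phases. Priority $i$ therefore occurs at most $N\tau\le h_i$ times. The level never falls below $r-2N\varepsilon-Ne_{i-1}=r-e_i$, so (T) completes the proof of the claim.

For $i=p+1$, no play stops, and
$$e_{p+1}=2\varepsilon(N+\dots+N^{p+2})\le\theta,\qquad h_{p+1}<K_0.$$
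With the controller as Even, this gives statement 1.

For statement 2, suppose that the controller does not win $\mathrm{Par}$ in $\mathcal G_\rho(z,r-\theta)$. By determinacy, the environment wins as Even at level $\gamma-r+\theta$. By the claim and (T), at level $\gamma-r$ it can force $\mathrm{even}(\pi)<K_0$ for the original priorities. Hence the controller does not win $\mathrm{Co}_{K_0}$ in $\mathcal G_\rho(z,r)$. ∎

### A.4. Proof of Proposition 4.5

*Counters.* Keep a counter in $\{1,\dots,K_0\}$ for each odd priority. At priority $i$, reset the counters of smaller index to $K_0$, and decrease counter $i$ if $i$ is odd. Call it a *failure* if a counter reaches zero. A play without failure satisfies $\mathrm{Par}$. From the vector $c^0$ of full counters, avoiding failure is equivalent to $\mathrm{Bd}_{K_0}$. There are at most $N'=NK_0^p$ pairs $(v,c)$.

Let $\mathrm{Safe}(z,r,t)$ be the set of pairs from which the controller can avoid failure for $t$ steps in $\mathcal G_\rho(z,r)$. By (4.1),
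$$\mathrm{Safe}(z,r,t)\subseteq\mathrm{Safe}(z',r',t')\quad\text{if }r'+\|z-z'\|\le r\text{ and }t'\le t.\tag{A.3}$$

*Clocks.* Put $\varepsilon'=\theta/(2N'+3)$ and $\tau'=\tau(\varepsilon'/(3\zeta))$. Partition $\mathbb R^d$ into a grid of cubes of Euclidean diameter at most $\varepsilon'/3$. Call a cube *initial* if it contains the $z$-coordinate of a point of $M\cap D$. Initial cubes lie in $Z$.

Fix an initial cube $\Gamma$ with center $a$. Let $\Sigma$ be the union of the cubes contained in $\{\|z-a\|\le\varepsilon'\}$, and let $O=G\Gamma$. Then $\Gamma\subseteq\Sigma$ and $RO=O\subseteq Z$.

For $z=gz_0\in O$ with $z_0\in\Gamma$, Lemma 4.1 gives $t\in\{1,\dots,\tau'\}$ with $\|R^tz-z_0\|\le\varepsilon'/3$. Hence $R^tz\in\Sigma$. Applying this to $R^{-\tau'}z$ shows that
$$s(z):=\min\{s\ge0\mid R^{-s}z\in\Sigma\}<\tau'\qquad(z\in O).$$

*Inputs.* The sets $\mathrm{Safe}(a,2j\varepsilon',j\tau')$, $0\le j\le N'+1$, decrease with $j$. Choose $j\le N'$ such that the sets with indices $j$ and $j+1$ coincide. Put $r=(2j+2)\varepsilon'\le\theta-\varepsilon'$ and
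$$S_s=\mathrm{Safe}(R^sa,r,(j+1)\tau'-s),\qquad0\le s\le\tau'.$$
For $s<\tau'$ and $(v,c)\in S_s$, the updated counter vector $c'$ does not fail, and we can fix an input $u=u(\Gamma,s,v,c)$ with
$$\mathrm{Post}(v,u,R^sa,r)\times\{c'\}\subseteq S_{s+1}.$$

*Invariance.* Consider
$$\mathcal J_\Gamma=\{(v,c,z)\mid z\in O,\ (v,c)\in S_{s(z)}\}.$$
Take an element, put $s=s(z)$, and apply $u=u(\Gamma,s,v,c)$. Since $\|z-R^sa\|\le\varepsilon'\le r$, every $v'\in\mathrm{Post}(v,u,z,0)$ satisfies $(v',c')\in S_{s+1}$.

If $Rz\notin\Sigma$, then $s(Rz)=s+1$. If $Rz\in\Sigma$, then $s(Rz)=0$ and $\|R^{s+1}a-a\|\le2\varepsilon'$. In this case, (A.3) and the choice of $j$ give
$$S_{s+1}\subseteq\mathrm{Safe}(a,2j\varepsilon',j\tau')=S_0.$$
In both cases, $(v',c',Rz)\in\mathcal J_\Gamma$. Failure is therefore avoided forever. In particular, no element of $\mathcal J_\Gamma$ involves $q_\bot$ or $C_\infty$.

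*The sets and the controller.* Let $J$ consist of all $(q,\chi(y,z))$ such that $((q,[y]),c,z)\in\mathcal J_\Gamma$ for some $\Gamma$ and $c$. From such a state, every successor in the product with margin $\rho$ has its vertex in $\mathrm{Post}((q,[y]),u,z,0)$. Thus $J$ is an HCI set for margin $\rho$, and $J\subseteq I^*_\rho$. It is semialgebraic because $G$ is. If $d=0$, its slices are unions of cells.

Let $J_0$ consist of the states whose $z$-coordinate lies in an initial cube $\Gamma$ and which satisfy $((q,[y]),c^0)\in S_0$ for this cube. Then $J_0$ is semilinear and contained in $J$.

The controller stores $(\Gamma,s,c)$, starting with the cube of $z(0)$, $s=0$, and $c=c^0$. It applies $u(\Gamma,s,v,c)$ and updates $c$. It resets $s$ when the new $z$ lies in $\Sigma$, and increments $s$ otherwise. This requires only $q$, $[y]$, and the cube of $z\in Z$, so the controller is finite-state.

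Finally, suppose that $\chi(y,z)\in D$ and that $\mathrm{Bd}_{K_0}$ can be won from $v=(q,[y])$ in $\mathcal G_\rho(z,\theta)$. Then $(v,c^0)\in\mathrm{Safe}(z,\theta,t)$ for all $t$. For the cube of $z$, we have $r+\|z-a\|\le\theta$, so (A.3) gives $(v,c^0)\in S_0$. The state therefore belongs to $J_0$. ∎

### A.5. Proof of Theorems 3.3 and 5.1

**Proof of Theorem 3.3.** If $M$ or $U_\rho$ is empty, then $I^*_{\rho+\eta}=I_K(\rho)=\emptyset$, and we take $J_0=J=\emptyset$. Otherwise, choose $K_0$ as in (4.2). It does not depend on $\rho$.

Let $(q,x)\in I^*_{\rho+\eta}$. Then $x=\chi(y,z)\in M\cap D$, so $z\in Z$. By Lemma 4.3(1), the controller wins $\mathrm{Par}$ from $(q,[y])$ in $\mathcal G_\rho(z,3\theta)$. By Theorem 4.4(1), it wins $\mathrm{Bd}_{K_0}\subseteq\mathrm{Bd}_K$ in $\mathcal G_\rho(z,2\theta)$. Lemmas 4.3(2) and 3.4 give $(q,x)\in I_K(\rho)$.

Next, let $(q,x)\in I_K(\rho)$. By Lemma 3.4, it lies in $\mathrm{Win}_\rho(\mathrm{Co}_{K_0})$. The run $q\,q_\bot^\omega$ is not in $\mathrm{Co}_{K_0}$, since $K_0\ge2$. Hence $x=\chi(y,z)\in M\cap D$. From $(q,[y])$, the controller therefore wins

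- $\mathrm{Co}_{K_0}$ in $\mathcal G_{\rho-\eta}(z,3\theta)$, by Lemma 4.3(1);
- $\mathrm{Par}$ in $\mathcal G_{\rho-\eta}(z,2\theta)$, by Theorem 4.4(2);
- $\mathrm{Bd}_{K_0}$ in $\mathcal G_{\rho-\eta}(z,\theta)$, by Theorem 4.4(1).

Proposition 4.5, applied with margin $\rho-\eta$, gives $(q,x)\in J_0\subseteq J\subseteq I^*_{\rho-\eta}$ and the required controller. Stabilizable systems have $d=0$, so $J$ is then semilinear. ∎

**Proof of Theorem 5.1.** Choose $F$, $c_0$, $\zeta$, and the grids rational. We have $N=O(|Q|\eta^{-n})$ and $\theta=\eta/(3c_0)$. If $d=0$, formula (4.2) gives $K_0=N+p+3$.

In general, (4.2) and Lemma 4.1 give the stated bound on $K_0$. Consequently $N'$, $1/\varepsilon'$, $\tau'$, and the number of cubes meeting $Z$ are each at most $(2|Q|/\eta)^{O(p^2)}$. This proves the memory bound.

Now fix the system, labeling, and automaton. The values of $\tau$ can be computed in polynomial time by the formula in Appendix A.2. The sets $\mathrm{Safe}$ used in Appendix A.4 are obtained by backward induction over polynomially many steps. Each membership test asks whether some $u$ places $\mathrm{Post}(v,u,R^sa,r)$ inside a given subset of $V$.

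This is a first-order sentence over the reals with a fixed number of variables and polynomially many polynomials of degree at most two. Its coefficients lie in a fixed number field and have polynomial bit length, since $s$ is polynomially bounded. With a fixed number of variables, such sentences can be decided, and witnesses found, in polynomial time [19]. This yields $J_0$ and the controller. The set $J$ is then computable from $G$ by quantifier elimination. ∎

### A.6. Proof of Proposition 6.1

The eigenvalue $(3+4\mathrm i)/5$ is not an algebraic integer, so it is not a root of unity. Each orbit of $z$ is therefore dense in its circle. Safety with margin $\rho$ requires $|y(0)|\le3-\rho$ and $\|z\|\le3-\rho$. If $\|z\|\le1+\rho$, the environment can always choose a non-target label.

Conversely, start in the set (6.1) and apply $u=2-y-z_1$. Then $|u|\le8$ and $y(t)\in[\frac32,\frac52]$ for $t\ge1$. Also, $z_1(t)>1+\rho$ infinitely often. This proves (6.1).

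Item 1 follows from Lemma 3.1(2).

For item 2, the $z$-projection of such a set would be bounded, semilinear, invariant under the rotation, and contain a nonzero point. Its closure contains the whole circle through a point of maximal norm. Its closed convex hull would thus be both a polytope and a disk of positive radius, which is impossible.

For item 3, all states $(q_1,0,z)$ with $\|z\|=1+\rho+2\eta$ lie in $I^*_{\rho+\eta}\subseteq I_K(\rho)$. Each of these orbits must meet $\{z_1>1+\rho\}$ at some time $t<K$. Otherwise, the environment can keep priority $1$ for $K$ steps, contrary to Lemma 3.4. Hence $K$ rotated copies of this arc cover the circle. Its half-angle $\phi$ satisfies
$$\frac{2\phi^2}{\pi^2}\le1-\cos\phi=\frac{2\eta}{1+\rho+2\eta}\le2\eta.$$
Therefore $K\ge\pi/\phi\ge\eta^{-1/2}$. ∎
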